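# The Critical Attack Strength for Stein Shrinkage in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein shrinkage has been proposed as a way to improve the statistics of batch normalization (BN) under adversarial attacks. We determine how strong an attack can be before no estimator improves on the raw observation. Let a Gaussian mean in $\mathbb R^p$ be observed with standard noise $W$ and an independent mean-zero perturbation of size at most $\varepsilon$ in a norm $N$. Put $\ell^2=\mathbb E N(W)^2$, and let $b$ be the Lipschitz constant of $N$. For every norm, the observation is inadmissible if $\varepsilon^2<\ell^2-2b^2$ and admissible if $\varepsilon>\ell+Cb$, where $C$ is an absolute constant. For the Euclidean norm the threshold is exactly $\sqrt{p-2}$. For $\ell_\infty$ attacks it is $\sqrt{2\log p}+O(1)$, although the James–Stein estimator and every other orthogonally equivariant rule already fail at $\varepsilon=1$. If the $\ell_\infty$ attack may depend on the data, the threshold is $\sqrt{2\log\log p}+o(1)$.

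**Keywords:** Stein's paradox, Admissibility, Adversarial attacks, Batch normalization, Divergence-free tensors

## 1 Introduction

BN (Ioffe and Szegedy, 2015) estimates one mean for each channel of a feature map. With three or more Gaussian channels, the vector of sample means is inadmissible (Stein, 1956; James and Stein, 1961). Khoshsirat and Kambhamettu (2024) therefore replaced it by the James–Stein (JS) estimator. Ivolgina, Fletcher and Vemuri (2025) then asked whether the improvement persists under attack. They modeled the attack as an independent, mean-zero, sub-Gaussian perturbation.

That work leaves three questions open. First, it studies one estimator of the mean, whereas admissibility concerns all estimators. Second, the attacks that motivate it, FGSM and PGD (Goodfellow et al., 2015; Madry et al., 2018), are bounded in $\ell_\infty$. Such an attack of size $\varepsilon$ can have variance $\varepsilon^2p$ in a single direction. Third, those attacks depend on the data.

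We address all three. The main conclusion is that *Stein's paradox survives an independent attack until the attack is as large as the noise, with both measured in the attacker's norm.* This locates the threshold up to a relative error $O(b/\ell)$. The error tends to zero for all $\ell_r$ norms and for the spectral norm.

### 1.1 A Brief Note on Earlier Work

For Gaussian noise with covariance $\Sigma$, radial shrinkage succeeds under the trace condition $\operatorname{tr}\Sigma>2\lambda_{\max}(\Sigma)$ (Bock, 1975). Brown (1966) proved inadmissibility for a fixed non-Gaussian noise law, and Fathi et al. (2022) bounded the JS risk for broad classes of such laws. Brown (1975) and Shinozaki (1980) studied improvement simultaneously over a class of quadratic losses, which is the classical problem closest to ours. Chao and Dobriban (2023) showed that the sample mean is minimax under Wasserstein perturbations. Minimaxity does not decide admissibility.

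Brown (1971) connected admissibility with recurrence. In the same spirit, Peres, Popov and Sousi (2013) used a trace condition to prove transience of walks whose step laws are chosen adaptively.

Bock's condition says little about $\ell_\infty$ attacks. The perturbation $\pm\varepsilon(1,\dots,1)$ gives $\operatorname{tr}\Sigma-2\lambda_{\max}(\Sigma)=p-2-\varepsilon^2p$, which is negative in every dimension once $\varepsilon\ge1$. We know of no earlier result that gives dominance in this range or locates the threshold for a general norm.

### 1.2 The Attack Models and Their Relevance to BN

Throughout, $p\ge3$, $|\cdot|$ is the Euclidean norm, and $N$ is a norm with dual $N_*$. We observe
$$Z=\theta+W+Y,\qquad W\sim\mathcal N_p(0,I).$$
An *attack* is a joint law of $(W,Y)$ with $\mathbb EY=0$. We consider three classes.

- **Oblivious attacks $\mathcal O(\varepsilon)$:** $Y$ is independent of $W$, and $N(Y)\le\varepsilon$.
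- **Sub-Gaussian attacks $\mathcal S(\varepsilon)$:** $Y$ is independent of $W$, and $\mathbb Ee^{\langle v,Y\rangle}\le e^{\varepsilon^2N_*(v)^2/2}$ for all $v$.
- **White-box attacks $\mathcal W(\varepsilon)$:** $N(Y)\le\varepsilon$, with arbitrary dependence on $W$.

The first class is contained in the other two (for $\mathcal S$, by Hoeffding's lemma). For the Euclidean norm, $\mathcal S(\varepsilon)$ is the model of Ivolgina et al., with variance proxy $\varepsilon^2$.

An estimator $\delta$ is *safe* for a class if
$$\mathbb E|\delta(Z)-\theta|^2\le\mathbb E|Z-\theta|^2$$
for every $\theta$ and every attack in the class. The Stein effect *survives* if one estimator makes all these inequalities strict. It is *destroyed* if every safe estimator satisfies $\delta(z)=z$ almost everywhere. For independent attacks, destruction implies that $Z$ is admissible.

For BN, take $n$ independent feature vectors with law $\mathcal N_p(\theta,\sigma^2I)$, with $\sigma$ known. Perturb each obliviously with budget $\varepsilon$, allowing coordination across the batch. The rescaled batch mean then follows our model with budget $\varepsilon\sqrt n/\sigma$. If all samples receive the same perturbation, the batch mean is sufficient. By the Rao–Blackwell theorem, our negative results for oblivious attacks therefore cover estimators that use the whole batch.

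Section 2 constructs the estimator, Section 3 states the theorems, and Section 4 applies them to standard threat models. Section 5 concludes. Complete proofs are in Appendix A.

## 2 Stein's Shrinkage Adapted to the Attack Norm

Set
$$\ell^2=\mathbb EN(W)^2,\qquad b=\max_{|x|=1}N(x).$$
Call $N$ *regular* if it is strictly convex and smooth away from the origin. Every norm can be approximated within any factor $1+\eta$ by regular norms of the form $(\sum_k\langle v_k,x\rangle^{2m})^{1/2m}$.

For regular $N$, Lemma 4 gives a number $\kappa>0$ and a positive function $\psi$, homogeneous of degree one, such that
$$\Delta\psi=\kappa^2\,\frac{\psi}{N^2}\qquad\text{on }\mathbb R^p\setminus\{0\}.\tag{1}$$
The lemma also shows that $\psi$ is itself a norm.

> **Shrinkage formula.** Let $\varphi$ be a smooth probability density supported in the Euclidean unit ball. For small $a>0$ and large $r$, put
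> $$h=\frac{\psi\nabla\psi}{N^2},\qquad \delta(Z)=Z-\frac ar\,(h*\varphi)(Z/r).\tag{2}$$

For the Euclidean norm, $\psi=|x|$, $\kappa^2=p-1$, and $h=x/|x|^2$ is the JS field. In general $h$ is neither radial nor a gradient.

## 3 Dominance and Admissibility in the Presence of Adversarial Attacks

### 3.1 Independent Attacks in an Arbitrary Norm

> **Theorem 1 (Critical budget).** There is an absolute constant $C$ such that the following hold for every $p\ge3$ and every norm $N$.
>
> (a) If $\varepsilon^2<\ell^2-2b^2$, the Stein effect survives $\mathcal S(\varepsilon)$, and hence $\mathcal O(\varepsilon)$.
>
> (b) If $\varepsilon>\ell+Cb$, it is destroyed by $\mathcal O(\varepsilon)$, and hence by $\mathcal S(\varepsilon)$.
>
> (c) If $N$ is the Euclidean norm, it survives $\mathcal S(\varepsilon)$ for $\varepsilon^2<p-2$. It is destroyed by $\mathcal S(\varepsilon)$ for $\varepsilon^2\ge p-2$, and by $\mathcal O(\varepsilon)$ for $\varepsilon^2>p-2$.
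>
> Destruction by $\mathcal O(\varepsilon)$ requires only the two-point attacks $Y=\pm y$, including $y=0$.

**Sketch of the Proof.** For (a), we need $\operatorname{tr}(\Sigma\,Dh)>0$ for every covariance $\Sigma$ the adversary can produce. Completing a square gives
$$\operatorname{tr}(\Sigma\,Dh)=\frac{\psi\operatorname{tr}(\Sigma\,D^2\psi)}{N^2}+\frac{\big|\Sigma^{1/2}\big(\nabla\psi-\tfrac{\psi}{N}\nabla N\big)\big|^2}{N^2}-\frac{\psi^2\,\nabla N^\top\Sigma\nabla N}{N^4}.\tag{3}$$
Since $\psi$ is convex, an independent attack can only increase the first term. The last term involves only the dual unit vector $\nabla N$, along which the attack has variance at most $\varepsilon^2$.

For (b), the same function $\psi$ yields a divergence-free field of weighted covariance matrices. This field acts as a joint prior on $\theta$ and the attack. Its mass in a ball grows as the square of the radius, like that of the flat prior in the plane. The planar admissibility argument then applies. ∎

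**Remark.** Theorem 1 of Ivolgina et al. is displayed without a restriction on the variance proxy, although their preceding text asks that it be small. Part (c) shows that a restriction is necessary for any estimator. Their proof applies Jensen's inequality to $\mathbb E|Z|^{-4}$ in the reverse direction, and we do not use it.

### 3.2 Data Dependent Attacks

An adversary who sees the data can cancel part of the noise. For $\ell_\infty$ attacks, this changes the critical dimension from exponential to doubly exponential in $\varepsilon^2$.

> **Theorem 2 (Critical white-box budget).** Let $N$ be the $\ell_\infty$ norm and let $\eta>0$. For all sufficiently large $p$, the Stein effect survives $\mathcal W(\sqrt{2\log\log p}-\eta)$ and is destroyed by $\mathcal W(\sqrt{2\log\log p}+\eta)$.

**Sketch of the Proof.** The adversary cannot cancel the noise in a fraction of roughly $e^{-\varepsilon^2/2}$ of the coordinates. We shrink along the gradient of the logarithm of an explicit Orlicz norm. The gain from those coordinates outweighs the loss from the attack when $e^{-\varepsilon^2/2}\log p$ exceeds a fixed power of $\log\log p$. Conversely, the adversary spends almost the whole budget soft-thresholding the noise, and uses the rest as in Theorem 1(b). ∎

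## 4 Applications to Standard Threat Models

### 4.1 Application to $\ell_\infty$ Attacks

> **Corollary 3.** Let $N$ be the $\ell_\infty$ norm.
>
> (a) The critical budget for $\mathcal O$ and for $\mathcal S$ is $\sqrt{2\log p}+O(1)$.
>
> (b) If $\varepsilon\ge1$, every orthogonally equivariant estimator that is safe for $\mathcal O(\varepsilon)$ equals $Z$ almost everywhere. In particular, no JS or positive-part JS estimator is safe.
>
> (c) For every $\varepsilon$ there are $p_0$ and $c>0$ with the following property. For each $p\ge p_0$, one estimator satisfies
> $$\mathbb E|\delta(Z)-\theta|^2\le\mathbb E|Z-\theta|^2-\frac{c\,p^2}{p+|\theta|^2}$$
> for all $\theta$ and all attacks in $\mathcal W(\varepsilon)$.

The gain in (c) has the same order as that of the JS estimator on clean data.

**Proof.** For (a), use $b=1$ and $\ell=\sqrt{2\log p}+o(1)$.

For (b), the estimator is safe against $\pm t(1,\dots,1)$ for $0\le t\le1$. By equivariance it is safe against all $\pm y$ with $|y|^2\le p$. Now apply Theorem 1(c).

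For (c), choose $p_0$ so that Theorem 2 gives survival in all dimensions at least $p_0$. Split the coordinates into $m\ge p/(2p_0)$ blocks with sizes in $[p_0,2p_0)$, and estimate each block separately. A white-box attack restricts to a white-box attack on each block $B$. The estimators in Theorem 2 come from Lemma 5, so the total gain is at least
$$c'\sum_B\frac1{1+|\theta_B|^2}\ge \frac{c'm^2}{m+|\theta|^2}.\qquad∎$$

### 4.2 Application to Other Norms

For the $\ell_r$ norm with fixed $1\le r<\infty$, Theorem 1 gives the critical budget $(1+o(1))(p\,\mathbb E|W_1|^r)^{1/r}$. For the spectral norm on $m\times n$ matrices, it gives $(1+o(1))(\sqrt m+\sqrt n)$.

### 4.3 Application to Biased Attacks

The assumption $\mathbb EY=0$ cannot be dropped. Constant perturbations $Y=y$ with $|y|\le\varepsilon$ destroy the Stein effect for every $\varepsilon>0$ and every $p$.

Indeed, let $Z+g(Z)$ be safe, and put $B(x)=\mathbb Eg(x+W)$ and $Q(x)=\mathbb E|g(x+W)|^2$. Safety gives $Q\le4p$, so $B$ and $DB$ are bounded. At $x=\theta+y$, it also gives
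$$Q+2\operatorname{div}B+2\langle y,B\rangle\le0.$$
Take $y=\nabla\log f(x)$, where $f(x)=\exp(-\varepsilon\sqrt{1+|x|^2})$. Then $fQ+2\operatorname{div}(fB)\le0$. Integrating gives $Q=0$.

## 5 Discussion and Conclusion

For independent attacks, the quantity $\ell^2-2b^2$ takes over the role of Stein's $p-2$. The results also show that the shape of the shrinkage must match the threat model. Under $\ell_\infty$ attacks, the JS formula fails at a budget that does not grow with the number of channels, while other estimators tolerate a growing budget.

Our results concern squared error for the mean, with known noise variance. They do not cover the variance step of BN or the accuracy of a trained network. We have not optimized the constants, and our value of $C$ is large. We do not determine the white-box threshold for a general norm, or the threshold for a batch whose samples must be attacked independently of one another.

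## Appendix A. Proofs

### A.1 The Function $\psi$

**Lemma 4.** If $N$ is regular, there is a norm $\psi$, smooth away from the origin, that satisfies (1) with $\kappa>0$ and $\kappa^2\ge\ell^2-b^2$.

**Proof.** Integrate against the uniform probability measure on the unit sphere, write $\nabla_S$ for the spherical gradient, and define
$$\kappa^2=\sup_f\frac{(p-1)\int f^2-\int|\nabla_Sf|^2}{\int f^2N^{-2}}.$$
Constant $f$ shows that the supremum is positive. By standard principal eigenvalue theory, it is attained by a smooth positive $\psi$, unique up to scale, with
$$\Delta_S\psi+(p-1)\psi=\kappa^2\psi/N^2.$$
Uniqueness makes $\psi$ even. Its one-homogeneous extension satisfies (1).

On the sphere, $|\nabla N|^2=N^2+|\nabla_SN|^2$. Taking $f=N$ therefore gives
$$\kappa^2\ge p\int N^2-\int|\nabla N|^2\ge\ell^2-b^2.$$

It remains to prove subadditivity. We use a homogeneous form of the concavity maximum principle of Korevaar (1983) and Kennington (1985). By homogeneity, $\psi(x+y)/(\psi(x)+\psi(y))$ attains its maximum $c$ at some pair $(x,y)$. Suppose $c>1$. Then $x$, $y$ and $x+y$ are nonzero.

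Put $s=N(x)$ and $t=N(y)$. The function
$$F(u)=c\psi(x+su)+c\psi(y+tu)-\psi(x+y+(s+t)u)$$
is nonnegative and vanishes at $0$. By (1),
$$0\le\Delta F(0)=\kappa^2\psi(x+y)\Big(1-\frac{(s+t)^2}{N(x+y)^2}\Big).$$
Hence $N(x+y)\ge N(x)+N(y)$. Strict convexity makes $y$ a positive multiple of $x$. This gives $c=1$, a contradiction. ∎

### A.2 Proof of Theorem 1(a)

The next lemma is a uniform version of the Taylor expansion argument of Stein (1956) and Brown (1966).

**Lemma 5.** Consider a family of centered noise vectors $\xi$ with $\sup\mathbb E|\xi|^6<\infty$. Let $h$ be a vector field that is smooth away from $0$ and homogeneous of degree $-1$. Suppose that, for some $c>0$,
$$\operatorname{tr}(\operatorname{Cov}(\xi)\,Dh(x))\ge c|x|^{-2}$$
for all $\xi$ in the family and all $x\ne0$. Then there are $a,r,c'>0$ such that $\delta(z)=z-\frac ar(h*\varphi)(z/r)$ satisfies
$$\mathbb E|\delta(\theta+\xi)-\theta|^2\le\mathbb E|\xi|^2-\frac{c'}{1+|\theta|^2}$$
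for all $\theta$ and all $\xi$ in the family.

**Proof.** Since $p\ge3$, $Dh$ is locally integrable and is the weak derivative of $h$. Hence $h_r(z)=r^{-1}(h*\varphi)(z/r)$ satisfies
$$\operatorname{tr}(\operatorname{Cov}(\xi)Dh_r(z))\ge\frac c{(r+|z|)^2},\qquad |D^kh_r(z)|\le\frac{C_1}{(r+|z|)^{k+1}}\quad(k=0,1,2).$$
The constants do not depend on $r$.

Let $r\ge1$ and $s=r+|\theta|$. For $0\le t\le1$ we have $(r+|\theta+t\xi|)^{-1}\le(1+|\xi|)/s$. Taylor's formula, $\mathbb E\xi=0$ and the moment bound now give
$$\mathbb E\langle\xi,h_r(\theta+\xi)\rangle\ge cs^{-2}-C_2s^{-3},\qquad\mathbb E|h_r(\theta+\xi)|^2\le C_3s^{-2}.$$
Take $r\ge2C_2/c$ and $a=c/(2C_3)$. The risk difference is then at most $-ac/(2s^2)$. ∎

Now let $\varepsilon^2<\ell^2-2b^2$. Replacing $N$ by a slightly smaller regular norm enlarges $\mathcal S(\varepsilon)$ and preserves this inequality. So we may assume that $N$ is regular.

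For an attack in $\mathcal S(\varepsilon)$, the noise $\xi=W+Y$ has covariance $\Sigma\succeq I$. Since $N_*(\nabla N)=1$ and $|\nabla N|\le b$, we have $\nabla N^\top\Sigma\nabla N\le b^2+\varepsilon^2$. Since $\psi$ is convex, $\operatorname{tr}(\Sigma D^2\psi)\ge\Delta\psi$. Thus (1) and (3) give
$$\operatorname{tr}(\Sigma\,Dh)\ge(\kappa^2-b^2-\varepsilon^2)\frac{\psi^2}{N^4}\ge(\ell^2-2b^2-\varepsilon^2)\frac{\psi^2}{N^4}.$$
Sixth moments are bounded over $\mathcal S(\varepsilon)$, so Lemma 5 applies. ∎

### A.3 A Dimension-Free Gradient Bound

**Lemma 6.** If $N$ is regular and $\ell\ge50b$, then $\kappa\le\ell+2b$ and $N|\nabla\psi|\le2000\,b\,\psi$.

**Proof.** Normalize $\psi$ so that $\max\psi/N=1$. Put
$$L=\max|\nabla\psi|,\qquad\beta=\min\psi/N,\qquad\gamma^2=\mathbb E\psi(W)^2.$$

*Step 1: $L\le2b$.* Choose $x_0$ and a unit vector $e$ with $\nabla\psi(x_0)=Le$. Then $\partial_e\psi$ is maximal at $x_0$. Differentiating (1) there gives
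$$0\ge\Delta\partial_e\psi=\kappa^2\Big(\frac L{N^2}-\frac{2\psi\,\partial_eN}{N^3}\Big),$$
so $L\le2b$.

*Step 2: $\kappa\le\ell+2b$.* Evaluate all functions at $W$. Gaussian integration by parts gives
$$\kappa^2\,\mathbb E[\psi/N^2]=\mathbb E\Delta\psi=\mathbb E\langle W,\nabla\psi\rangle=\mathbb E\psi.$$
Apply Jensen's inequality under the probability measure weighted by $\psi$. Then apply Cauchy–Schwarz and the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. We get
$$\kappa\le\frac{\mathbb E[\psi N]}{\mathbb E\psi}=\mathbb EN+\frac{\operatorname{Cov}(\psi,N)}{\mathbb E\psi}\le\ell+\frac{Lb}{\mathbb E\psi}.$$
Since $\psi$ is a norm, $\psi(x)\ge L|\langle e,x\rangle|$. So $\mathbb E\psi\ge L\sqrt{2/\pi}$, and $\kappa\le\ell+2b$. Together with Lemma 4, this gives $0.99\,\ell^2\le\kappa^2\le1.1\,\ell^2$.

*Step 3: $\gamma\ge\ell/10$.* The function $\psi^2$ has a Lipschitz gradient. The heat equation and (1) give
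$$\mathbb E\psi^2(x+\sqrt tW)=\psi^2(x)+\int_0^t\mathbb E\Big[\kappa^2\frac{\psi^2}{N^2}+|\nabla\psi|^2\Big](x+\sqrt sW)\,ds.\tag{4}$$
Choose $x$ with $N(x)=\psi(x)=1$. We have $\psi^2(x+u)+\psi^2(x-u)\ge2$ and $N(x\pm u)\le1+N(u)$. For $s\le\ell^{-2}$, symmetry of $W$ and Jensen's inequality yield
$$\mathbb E\frac{\psi^2}{N^2}(x+\sqrt sW)\ge\mathbb E\big(1+\sqrt sN(W)\big)^{-2}\ge\frac14.$$
Take $t=\ell^{-2}$ in (4) and use the triangle inequality on the left. Then $(1+\gamma/\ell)^2\ge1+0.99/4>1.21$.

*Step 4: $\beta\ge10^{-3}$.* Now choose $x$ with $N(x)=1$ and $\psi(x)=\beta$. For every $u\neq-x$,
$$(\psi/N)(x+u)\le2(\beta+N(u)).$$
If $N(u)\le1/2$, this follows from the triangle inequality. Otherwise it follows from $\psi\le N$.

The left side of (4) is at least $t\gamma^2$, because $\psi^2$ is even and convex. Therefore
$$t\gamma^2\le\beta^2+t\big[4\kappa^2(\beta+\ell\sqrt t)^2+4b^2\big].$$
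With $\sqrt t=1/(50\ell)$, this implies
$$0.01\le2500\beta^2+4.4(\beta+0.02)^2+0.0016.$$
The right side is below $0.007$ if $\beta\le10^{-3}$. Hence $N|\nabla\psi|/\psi\le L/\beta\le2000b$. ∎

### A.4 The Adversary's Equilibrium

Let
$$\mathcal K(\varepsilon)=\operatorname{conv}\{yy^\top:N(y)\le\varepsilon\}=\varepsilon^2\mathcal K(1).$$
This set is compact and convex, and it contains $0$. It contains $\mathbb ETT^\top$ whenever $\mathbb EN(T)^2\le\varepsilon^2$. To see this, write $TT^\top=(N(T)/\varepsilon)^2yy^\top$ with $y=\varepsilon T/N(T)$.

An *equilibrium with budget $\varepsilon$* is a smooth symmetric matrix field $M$ on $\mathbb R^p\setminus\{0\}$ such that:

1. $M$ is homogeneous of degree $2-p$;
2. $\sum_j\partial_jM_{ij}=0$ for each $i$;
3. each $M(x)$ is a positive multiple of an element of $I+\mathcal K(\varepsilon)$.

Divergence-free positive tensors are studied, for other purposes, by Serre (2018).

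**Proposition 7.** Every norm has an equilibrium with budget $\ell+Cb$, where $C$ is absolute. The Euclidean norm has one with budget $\sqrt{p-2}$.

**Proof.** An equilibrium for a larger norm is also one for $N$. So we may assume that $N$ is regular. Define
$$w=\frac{\nabla\psi}\psi,\qquad\rho=\frac{\psi^2}{|x|^p},\qquad \chi=|w|^2+\frac{\kappa^2}{N^2},\qquad M=\rho\,\big(I-xw^\top-wx^\top+\chi\,xx^\top\big).$$
Property 1 is clear.

If a vector field $F$ is homogeneous of degree $1-p$, Euler's relation gives $\sum_j\partial_j(F_ix_j)=F_i$. Applying this to $\rho w$ and to $\rho\chi x$, we find
$$\operatorname{div}M=\nabla\rho-2\rho w+\big(\rho\chi-\operatorname{div}(\rho w)\big)x.$$
Here $\nabla\rho=2\rho w-p\rho x/|x|^2$. By (1), $\operatorname{div}(\rho w)=\rho\chi-p\rho/|x|^2$. This proves property 2.

For the Euclidean norm,
$$M=|x|^{2-p}\Big(I+(p-2)\frac{xx^\top}{|x|^2}\Big),\tag{5}$$
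which proves the second claim.

For a general norm, put
$$v=x/N,\qquad u=Nw,\qquad y=\big((\kappa^2+|u|^2)v-u\big)/\kappa,$$
and let $\Pi$ be the orthogonal projection onto $u^\perp$. Expanding both sides verifies that
$$\frac{\kappa^2+|u|^2}{\kappa^2}\cdot\frac M\rho=I+yy^\top+\frac{|u|^2}{\kappa^2}\Pi=I+\mathbb ETT^\top,\qquad T=y+\frac{|u|}\kappa\Pi W.$$
Conditional Jensen's inequality gives $\mathbb EN(\Pi W)^2\le\ell^2$. Since $N(v)=1$ and $N(u)\le b|u|$,
$$\big(\mathbb EN(T)^2\big)^{1/2}\le\kappa+\frac{|u|(|u|+b+\ell)}\kappa.$$
If $\ell\ge50b$, Lemma 6 gives $|u|\le2000b\le40\ell$. The right side is then at most $\ell+10^5b$, which proves property 3 in this case.

Suppose instead that $\ell<50b$. If $p\ge10^4$, use the larger regular norm
$$N'(x)=\big(N(x)^2+10^4b^2|x|^2/p\big)^{1/2}.$$
Its parameters satisfy $b'\le\sqrt2b$ and $100b\le\ell'\le\ell+100b$, so the previous case applies. If $p<10^4$, the field (5) is an equilibrium for $N$ with budget $100b$. ∎

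### A.5 From an Equilibrium to Admissibility

Bounded attacks do not satisfy Stein's identity. We restore it exactly by randomizing the parameter together with the attack. The first formula in the proof below is the zero-bias representation of Goldstein and Reinert (1997).

**Lemma 8.** Let $\mu_1,\mu_2$ be centered laws on $\mathbb R$, each with a finite exponential moment, whose variances satisfy $\tau_1^2<\tau^2<\tau_2^2$. There is a random triple $(U,J,\zeta)$ such that $\zeta$ has law $\mu_J$ given $(U,J)$, and
$$\mathbb E[\zeta f(U+\zeta)]=\tau^2\,\mathbb Ef'(U+\zeta)$$
for every bounded $f$ with bounded continuous derivative.

**Proof.** Since $\mu_j$ is centered,
$$\int xf(x)\,d\mu_j=\int\!\!\int_0^1x^2f'(sx)\,ds\,d\mu_j.$$
So $\int(xf-\tau^2f')\,d\mu_j=\int f'\,d\nu_j$ for a signed measure $\nu_j$ of total mass $\tau_j^2-\tau^2$. Its variation $|\nu_j|$ has an exponential moment.

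Let $k(u)=e^{-\alpha|u|}$. Uniformly in $u$,
$$\Big|\frac{(k*\nu_j)(u)}{k(u)}-(\tau_j^2-\tau^2)\Big|\le\int(e^{\alpha|x|}-1)\,d|\nu_j|\longrightarrow0\qquad(\alpha\to0).$$
For small $\alpha$, the functions $k_1=k*\nu_2$ and $k_2=-k*\nu_1$ are therefore positive and integrable. Give $(U,J)$ a density proportional to $k_j(u)$. The two sides of the claimed identity then differ by a multiple of
$$\int f'\cdot(k_1*\nu_1+k_2*\nu_2)=0.\qquad∎$$

**Proposition 9.** Suppose that $N$ has an equilibrium with budget $\varepsilon_1$, and let $\varepsilon_2>\varepsilon_1$.

(i) The two-point attacks in $\mathcal O(\varepsilon_2)$ destroy the Stein effect.

(ii) If $N$ is the $\ell_\infty$ norm, $t>0$ and $\mathbb E(|W_1|-t)_+^2<\tau^2<1$, then $\mathcal W(t+\tau\varepsilon_2)$ destroys it.

**Proof.** Let $Z+g(Z)$ be safe. For every $\theta$ and every allowed noise $\xi=W+Y$, we have $\mathbb E|g(\theta+\xi)|^2\le4\mathbb E|\xi|^2$ and
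$$\mathbb E\big[|g(\theta+\xi)|^2+2\langle\xi,g(\theta+\xi)\rangle\big]\le0.\tag{6}$$

*Step 1: smoothing.* The function $\tilde g(x)=\mathbb Eg(x+W)$ is smooth and bounded, with bounded derivatives. Averaging (6) over a Gaussian shift of $\theta$ and using Jensen's inequality shows that $\tilde g$ also satisfies (6).

If $\tilde g=0$, then $\mathbb E\langle W,g(\theta+W)\rangle=\operatorname{div}\tilde g(\theta)=0$. In that case (6) with $Y=0$ gives $g=0$ almost everywhere. We may therefore replace $g$ by $\tilde g$.

*Step 2: finitely many directions.* Fix $s<1$ with $s\varepsilon_2>\varepsilon_1$. Each $\mathcal K(\varepsilon)$ contains all positive semidefinite matrices of trace at most $\varepsilon^2/b^2$. Also $\mathcal K(\varepsilon)+\mathcal K(\varepsilon')=\mathcal K(\sqrt{\varepsilon^2+\varepsilon'^2})$.

So, for small $\alpha>0$, the compact set $\alpha I+(1+\alpha)\mathcal K(\varepsilon_1)$ lies in the interior of $\mathcal K(s\varepsilon_2)$. It is therefore contained in the convex hull of finitely many matrices $s^2y_jy_j^\top$ with $N(y_j)\le\varepsilon_2$. Consequently every $M(x)$ is a nonnegative combination of the matrices
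$$\Sigma_j=I+s^2y_jy_j^\top.$$

*Step 3: one differential inequality for all $j$.* In case (i), put $\tau=1$, $U_0=0$ and $\xi_0=W$.

In case (ii), draw the coordinates of $(U_0,\xi_0)$ independently from Lemma 8. Take $\mu_1$ to be the law of $\operatorname{sign}(W_1)(|W_1|-t)_+$, and $\mu_2=\mathcal N(0,1)$. Given $U_0$ and the labels $J$, the vector $\xi_0$ is distributed as $W$ plus a centered attack of $\ell_\infty$ size at most $t$.

In both cases, bounded smooth fields $f$ with bounded derivatives satisfy
$$\mathbb E\langle\xi_0,f(U_0+\xi_0)\rangle=\tau^2\,\mathbb E\operatorname{div}f(U_0+\xi_0).$$

Next draw independent triples $(U_j,J_j,\zeta_j)$ from Lemma 8. Here $\mu_1$ is the point mass at $0$, $\mu_2$ is uniform on $\{\pm1\}$, and the variance parameter is $s^2$. Define
$$V=U_0+\xi_0+\tau\sum_j(U_j+\zeta_j)y_j,\qquad B(x)=\mathbb Eg(x+V),\qquad Q(x)=\mathbb E|g(x+V)|^2.$$
Fix $j$, and condition on all these variables except $\xi_0$ and $\zeta_j$. Then $\xi=\xi_0+\tau\zeta_jy_j$ is an allowed noise, and $\theta=x+V-\xi$ is fixed. Apply (6), average, and use the two Stein identities. This gives
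$$Q+2\tau^2\operatorname{tr}(\Sigma_j\,DB)\le0\qquad\text{for all }j.\tag{7}$$

*Step 4: integration against $M$.* In Step 2, the coefficients of $M(x)$ sum to at least a constant times $\operatorname{tr}M(x)$. Hence (7) gives
$$c|x|^{2-p}Q\le-\operatorname{tr}(M\,DB)$$
for some $c>0$.

Multiply by $\phi^2$, where $\phi$ is Lipschitz with compact support, and integrate by parts outside a ball of radius $r$. The boundary term is $O(r)$ as $r\to0$. Since $\operatorname{div}M=0$ and $|B|^2\le Q$, we obtain
$$\int\phi^2Q\,|x|^{2-p}\le C'\int|\phi|\sqrt Q\,|\nabla\phi|\,|x|^{2-p}.$$
By Cauchy–Schwarz,
$$\int\phi^2Q\,|x|^{2-p}\le C'^2\int|\nabla\phi|^2|x|^{2-p}.$$
Use the classical logarithmic cutoff $\phi=\min\{1,(2-\log|x|/\log R)_+\}$, as in Brown and Hwang (1982). The right side is $O(1/\log R)$. Letting $R\to\infty$ gives $Q\equiv0$. Since $g$ is continuous, $g\equiv0$. ∎

**Proof of Theorem 1(b) and (c).** Part (b), and destruction by $\mathcal O(\varepsilon)$ in (c), follow from Propositions 7 and 9(i). Survival in (c) is part (a) with $\ell^2=p$ and $b=1$.

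It remains to treat $\mathcal S(\sqrt{p-2})$. This class contains $Y\sim\mathcal N(0,yy^\top)$ for every $y$ with $|y|^2=p-2$. A vector $V\sim\mathcal N(0,(p-1)I)$ is the sum of $W+Y$ and an independent Gaussian shift. After Step 1 above, averaging (6) over this shift gives
$$Q+2\operatorname{tr}\big((I+yy^\top)DB\big)\le0$$
for all such $y$, with the same $B$ and $Q$. Step 4, applied to (5), finishes the proof. ∎

### A.6 Proof of Theorem 2

Put $\lambda=\sqrt{2\log\log p}$. We prove the theorem with $2\eta$ in place of $\eta$.

**Destruction.** Take $t=\lambda+\eta$ and $\tau^2=2e^{-t^2/2}\le2e^{-\lambda\eta}/\log p$. Then
$$\mathbb E(|W_1|-t)_+^2=\sqrt{2/\pi}\int_0^\infty x^2e^{-(x+t)^2/2}dx\le e^{-t^2/2}<\tau^2.$$
For large $p$, Proposition 7 allows $\varepsilon_2=2\sqrt{\log p}$. Also $\tau<1$ and $\tau\varepsilon_2\le\eta$ for large $p$. Proposition 9(ii) shows that $\mathcal W(\lambda+2\eta)$ destroys the Stein effect.

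**Survival.** Let $\varepsilon=\lambda-2\eta$ and $P=\mathbb P(W_1>\varepsilon+\eta)$. Let $q$ be the largest even integer not exceeding $(\log p)/\lambda^2$. Then $p^{-2/q}\le(\log p)^{-4}$, and the Gaussian tail bound gives $P\ge c_\eta e^{\lambda\eta}/(\lambda\log p)$. So, for large $p$, we have $q\ge4$ and
$$\frac1p+q^2p^{-2/q}\le\frac P4,\qquad q\,\eta^2P>8(1+\varepsilon)^2.\tag{8}$$

Let $\Phi(v)=v^2+v^q$, and define $\omega(x)>0$ for $x\ne0$ by
$$\sum_i\Phi\big(x_i/\omega(x)\big)=2p.$$
The function $\omega$ is smooth and one-homogeneous. We apply Lemma 5 to $h=\nabla\log\omega$.

Fix $x\ne0$ and an attack in $\mathcal W(\varepsilon)$. Write
$$\xi=W+Y,\quad v_i=\frac{x_i}\omega,\quad w_i=\Phi''(v_i),\quad S=\sum_iw_i,\quad H=\sum_iv_i\Phi'(v_i).$$
Differentiating the defining equation twice in the direction $\xi$ gives
$$\dot\omega=\frac1H\sum_i\Phi'(v_i)\xi_i,\qquad\omega^2\,\xi^\top Dh\,\xi=\frac1H\sum_iw_i(\xi_i-v_i\dot\omega)^2-\dot\omega^2.\tag{9}$$

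*The positive term.* Choose signs $\sigma_i$ with $\sigma_iv_i\ge0$, and set
$$S_\pm=\sum_iw_i\mathbf 1\{\pm\sigma_iW_i>\varepsilon+\eta\}.$$
If $\dot\omega\ge0$, every index counted in $S_-$ has $|\xi_i-v_i\dot\omega|\ge\eta$. If $\dot\omega\le0$, the same holds for $S_+$. Whatever the attack, the sum of squares in (9) is thus at least $\eta^2\min(S_+,S_-)$.

Since $v_i^q\le2p$ and $S\ge2p$, the first inequality in (8) gives $\max_iw_i\le PS/4$. Also $\mathbb E(S_+-S_-)^2=2P\sum_iw_i^2$. Therefore
$$\mathbb E\min(S_+,S_-)=PS-\tfrac12\mathbb E|S_+-S_-|\ge PS-\Big(P\sum_iw_i^2\Big)^{1/2}\ge\frac{PS}2.$$

*The negative term.* Let $m_k=p^{-1}\sum_i|v_i|^k$. From $m_2+m_q=2$ and $m_2\le m_q^{2/q}$, we get $m_2\le1\le m_q$. We also have
$$S=p\big(2+q(q-1)m_{q-2}\big),\qquad pq\,m_q\le H\le2pq.$$
By Cauchy–Schwarz,
$$\Big(\sum_i|\Phi'(v_i)|\Big)^2\le p^2\big(8m_2+2q^2m_{q-2}m_q\big)\le4p\,m_qS\le\frac{4SH}q.$$
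Since $\mathbb E\xi_i^2\le(1+\varepsilon)^2$, Minkowski's inequality gives $\mathbb E\dot\omega^2\le4(1+\varepsilon)^2S/(qH)$.

Taking expectations in (9), we conclude that
$$\omega^2\operatorname{tr}(\operatorname{Cov}(\xi)\,Dh)\ge\frac SH\Big(\frac{\eta^2P}2-\frac{4(1+\varepsilon)^2}q\Big).$$
The bracket is positive by (8), and $S/H\ge1/q$. The bound is uniform in $x$ and in the attack, so Lemma 5 applies. ∎

## References

- M. E. Bock. Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 3, 1975.
- L. D. Brown. On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1966.
- L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 1971.
- L. D. Brown. Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* 70, 1975.
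- L. D. Brown and J. T. Hwang. A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, 1982.
- P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.
- M. Fathi, L. Goldstein, G. Reinert and A. Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50, 2022.
- L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 1997.
- I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.
- S. Ioffe and C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- S. Ivolgina, P. T. Fletcher and B. C. Vemuri. Admissibility of Stein shrinkage for batch normalization in the presence of adversarial attacks. arXiv:2507.08261, 2025.
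- W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1961.
- A. U. Kennington. Power concavity and boundary value problems. *Indiana Univ. Math. J.* 34, 1985.
- S. Khoshsirat and C. Kambhamettu. Improving normalization with the James–Stein estimator. *WACV*, 2024.
- N. J. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. *Indiana Univ. Math. J.* 32, 1983.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. *Bull. Braz. Math. Soc.* 44, 2013. arXiv:1203.3459.
- D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C* 35, 2018.
- N. Shinozaki. Estimation of a multivariate normal mean with a class of quadratic loss functions. *J. Amer. Statist. Assoc.* 75, 1980.
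- C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*, 1956.
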